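\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\bk}{\bar\kappa}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\title{The Training Cost of Doubly Stochastic Kernel Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly stochastic gradient descent trains a kernel machine by evaluating random features at random data points. Dai et al.\ showed that $O(1/\epsilon^2)$ evaluations reach squared error $\epsilon$ for a smooth loss, and left non-smooth losses open. How many evaluations are needed? Up to logarithmic factors, the answer is $\min\{\kappa,1/\epsilon\}^2/\epsilon$, where $\kappa$ is the condition number. For a fixed smooth problem, training therefore takes nearly linear time instead of quadratic time. For the support vector machine the cost is cubic in $1/\epsilon$, which is polynomially more than with exact kernel values. The lower bound applies to every adaptive algorithm that accesses its inputs through random features. It holds for the Gaussian kernel with random Fourier features, even when only one prediction is required. The matching algorithm also stores a nearly optimal number of features.
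\end{abstract}

\section{Introduction}

The doubly stochastic method of Dai, Xie, He, Liang, Raj, Balcan and Song~\cite{Dai} stores no data points and computes no kernel values. Its only access to an input $x$ is the evaluation of a random feature $\phi_\omega(x)$. Step $t$ makes $t$ such evaluations, and for a smooth loss the squared distance to the optimal function decays as $1/t$. Error $\epsilon$ thus costs $O(1/\epsilon^2)$ evaluations. The ten other methods compared in~\cite{Dai} have the same quadratic cost or a larger one. Is quadratic cost necessary? And is it sufficient for the hinge loss, which \cite{Dai} uses in experiments and leaves open in theory?

One line of later work bounds the excess risk of random feature methods with tuned regularization~\cite{RR,LR,CRR,SGT,LTOS}. Another bounds how far the solution moves when the kernel is approximated~\cite{CMT,YNS}. Both give sufficient budgets for particular methods. Livni, Carmon and Globerson~\cite{LCG} treat the features as a black box, as we do. For the square loss they estimate predictions by sampling, and process $t$ examples with $\tilde O(t^2)$ evaluations.

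Lower bounds are known for other kinds of access and other goals. Cesa-Bianchi, Mansour and Shamir~\cite{CMS} count exact kernel entries, and \cite{CHW,HK} count entries of the data matrix in linear prediction. Mahabadi, Silwal and Wagner~\cite{MSW} bound the number of features needed to approximate the kernel itself. Our setting has two additional difficulties. First, a feature can be reused: its values at $n$ points estimate $n^2$ kernel entries at once. Second, the error is measured in $L_2$, so the learner need not recover the individual coefficients of the solution.

Let $\kappa$ be the smoothness of the loss divided by the regularization parameter. Our results are as follows.

\medskip\noindent{\bf Nearly linear training.} A multilevel estimate of the loss derivative lowers the cost from the $O(\kappa^4/\epsilon^2)$ evaluations guaranteed by~\cite{Dai} to $\tilde O(\kappa^2/\epsilon)$. For logistic regression there is no logarithm. The algorithm still makes one pass and stores no data.

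\medskip\noindent{\bf A matching lower bound.} For all $\kappa\le1/\epsilon$, every algorithm needs $\tilde\Omega(\kappa^2/\epsilon)$ evaluations and $\tilde\Omega(\kappa/\epsilon)$ distinct features. This holds for Huber regression with the Gaussian kernel. For losses with a Lipschitz second derivative and small $\epsilon$, we determine the cost up to a constant.

\medskip\noindent{\bf Non-smooth losses.} The hinge and absolute losses need $\tilde\Theta(1/\epsilon^3)$ evaluations, whereas $O(1/\epsilon^2)$ exact kernel values suffice. In particular, no change of step size, batch size, averaging or preconditioning extends the guarantee of~\cite{Dai} to these losses.

\medskip
We first define the cost model, then give the algorithm and state the guarantees. The appendix contains complete proofs.

\section{Kernels and Feature Evaluations}

Let $k(x,x')=\EE_\omega[\phi_\omega(x)\phi_\omega(x')]$ be a kernel with reproducing kernel Hilbert space $\Hcal$. The main example is the Gaussian kernel $e^{-\|x-x'\|^2/2}$. Its Fourier features are $\sqrt2\cos(\langle\omega,x\rangle+\varphi)$, with $\omega$ standard normal and $\varphi$ uniform on $[0,2\pi]$~\cite{RaRe}. For a distribution $P$ of examples, the target is
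\begin{equation}\label{eq:obj}
f_*=\arg\min_{f\in\Hcal}\ \EE_{(x,y)\sim P}[l(f(x),y)]+\frac\nu2\|f\|_\Hcal^2 .
\end{equation}
Primes on $l$ denote derivatives in its first argument. We always assume A--C below, and assume D only where stated.
\begin{enumerate}[label=\Alph*.,nosep]
\item $k(x,x)\le1$ and $|\phi_\omega(x)|\le\sqrt2$.
\item $l(\cdot,y)$ is convex and $M$-Lipschitz, and $\EE|l(0,y)|<\infty$.
\item $l'(\cdot,y)$ is $L$-Lipschitz, with $L\in[\nu,\infty]$. The value $L=\infty$ imposes no smoothness.
\item $L<\infty$ and $l''(\cdot,y)$ is $2L^2/M$-Lipschitz. The logistic loss satisfies this.
\end{enumerate}
For $\epsilon\in(0,1]$, put
\[
\kappa=L/\nu,\qquad \bk=\min\{\kappa,1/\epsilon\}.
\]

\noindent{\bf The model.} A \emph{learner} knows $l$, $\nu$ and $\epsilon$. It can perform three operations, adaptively and in any order:
\begin{enumerate}[label=(\roman*),nosep]
\item draw an example, and receive its label $y$ and a handle to $x$;
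\item draw a feature, and receive a handle to $\omega$;
\item \emph{evaluate} $\phi_\omega(x)$ for any two handles it holds.
\end{enumerate}
Handles reveal nothing by themselves. Draws, memory and arithmetic are free. After training, the learner receives a handle to a test point $x$, evaluates features at $x$ free of charge, and outputs $\hat f(x)$. Let $Q$ be the number of evaluations in training, and $N$ the number of distinct features they involve. The model includes the method of~\cite{Dai} and every solver run on a matrix of random features.

The learner is \emph{$\epsilon$-accurate} for $P$ if
\[
\EE\|\hat f-f_*\|_{L_2(P)}^2\le\epsilon M^2/\nu^2 .
\]
The unit $M/\nu$ is the a priori bound on $\|f_*\|_\Hcal$. Replacing $f$ by $\nu f/M$ and $l(v,y)$ by $(\nu/M^2)\,l(Mv/\nu,y)$ gives $M=\nu=1$ and $L=\kappa$. We use this normalization in the algorithm and, unless we say otherwise, in the proofs.

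\section{Multilevel Kernel Machines}

Suppose $\kappa<\infty$. After $t$ steps the algorithm holds $N$ coefficients, which represent
\[
f_{t+1}=\frac1{\kappa t}\sum_{j=1}^Nc_j\phi_{\omega_j},\qquad f_1=0 .
\]
As in~\cite{Dai}, the features can be regenerated from seeds, and the analysis treats them as independent. The expensive operation in~\cite{Dai} is computing $f_t(x_t)$. We avoid it by estimating $l'(f_t(x_t),y_t)$ directly, with small bias and bounded variance.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1: Train.} Start with $N=0$. For $t=1,\dots,T$:
\begin{enumerate}[nosep]
\item Draw $(x_t,y_t)$ and obtain $g_t$ from Algorithm 2.
\item Put $m_t=\lceil\kappa|g_t|\rceil$. For $j=N+1,\dots,N+m_t$, draw $\omega_j$ and set $c_j=-\kappa g_t\,\phi_{\omega_j}(x_t)/m_t$.
\item Increase $N$ by $m_t$.
\end{enumerate}
\smallskip\hrule\smallskip
\noindent{\bf Algorithm 2: Derivative at step $t$.} Write $\psi=l'(\cdot,y_t)$. If $N=0$, return $\psi(0)$. Otherwise:
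\begin{enumerate}[nosep]
\item Put $\bar m=N/(t-1)$ and $B=\lceil4\bar m^2\rceil$. Let $J\ge0$ be the least integer with $2^J\ge t/\kappa$.
\item A draw of $Y_r$ is the average of $(\bar m/\kappa)\,c_j\phi_{\omega_j}(x_t)$ over $2^rB$ independent uniform indices $j\le N$.
\item Draw $Y_0$ and set $g_t=\psi(Y_0)$.
\item For $r=1,\dots,J$, independently with probability $p_r$, take two new draws $Y,Y'$ of $Y_{r-1}$ and add $D_r/p_r$ to $g_t$, where $D_r=\psi(\frac{Y+Y'}2)-\frac12(\psi(Y)+\psi(Y'))$.
\end{enumerate}
\smallskip\hrule\medskip

We take $p_r=\min\{1,J2^{-r}\}$ in general, and $p_r=\min\{1,30\cdot2^{-3r/2}\}$ under D.

Algorithm 2 is a randomized antithetic multilevel Monte Carlo estimator~\cite{Giles,RG,BG}. Such estimators have been used inside stochastic gradient methods before~\cite{HCH}. Here the estimates become coefficients of the sum that later steps sample from, so a rare large estimate could inflate all later variances. Algorithm 1 prevents this by spreading a large $g_t$ over proportionally many features. As a result $|c_j|\le\sqrt2$ always.

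\section{Theoretical Guarantees}

The symbols $c,C,\epsilon_0$ denote positive absolute constants. The values of $c$ and $C$ may change between occurrences.

\begin{theorem}[Upper bound]\label{thm:upper}
If $\kappa<\infty$, Algorithm 1 satisfies $\EE|f_{t+1}(x)-f_*(x)|^2\le31/t$ for every $x$ and $t\ge1$. For every $\kappa\in[1,\infty]$ there is a one-pass learner that is $\epsilon$-accurate for every $P$, uses $O(1/\epsilon)$ examples, and has
\[
\EE Q\le C\,\frac{\bk^2}\epsilon\ln^2\frac2{\bk\epsilon},\qquad \EE N\le C\,\frac{\bk}\epsilon .
\]
Under D, the first bound improves to $\EE Q\le C\bk^2/\epsilon$.
\end{theorem}

\begin{theorem}[Lower bound for the Gaussian kernel]\label{thm:lower}
Take the Gaussian kernel with random Fourier features, and one of the following losses:
\begin{enumerate}[label=(\alph*),nosep]
\item the Huber loss, $l'(v,y)=\clip_{[-M,M]}(L(v-y))$, with any $M,\nu>0$ and $\kappa\in[1,\infty]$, where $\kappa=\infty$ means $l(v,y)=M|v-y|$;
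\item the hinge loss $\max\{0,1-yv\}$ with $\nu=1/8$, for which $\kappa=\infty$.
\end{enumerate}
For every $\epsilon\le\epsilon_0$ there is a dimension $d\le C\bk$ with the following property. If a learner is $\epsilon$-accurate for all finitely supported $P$ with inputs in the ball of radius $\sqrt2$ in $\RR^d$, then for some such $P$,
\[
\EE Q\ge\frac{c\,\bk^2}{\epsilon\ln^2(2\bk)}\qquad\text{and}\qquad \EE N\ge\frac{c\,\bk}{\epsilon\ln(2\bk)} .
\]
\end{theorem}

\noindent\emph{Proof sketch.} The instance has an anchor point, $n\asymp\bk$ relay points, $n$ gate points and a probe. It depends on a hidden vector $u\in\RR^n$ only through the inner products of the anchor with the relays. These are $\theta=(s/\sqrt n)Hu$, where $H$ is an orthogonal Hadamard matrix and $s\asymp\sqrt\epsilon$.

In the solution of~\eqref{eq:obj}, the relays respond linearly to $\theta$. Their coupling to the gates undoes $H$, and the loss at the gates takes positive parts. The value at the probe is therefore about $\frac sn\sum_i\max\{u_i,0\}$, up to a constant factor.

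A single evaluation carries Fisher information of order $s^2/n^2$ about each $u_i$. All entries of $H$ have the same magnitude, so the learner cannot concentrate its effort on a few coordinates of $u$. We choose two priors for $u_i$ whose positive parts have different means and whose characteristic functions agree near zero. Telling them apart takes about $n^2/s^2$ evaluations. Appendix~\ref{app:lower} gives the full proof.

\begin{theorem}[A bound without logarithms]\label{thm:exact}
For every $\kappa\ge64$ there are a kernel, features and a loss satisfying A--D such that the following holds for $\epsilon\le1/(40\kappa^2)$. Every learner that is $\epsilon$-accurate for all $P$ has $\sup_P\EE Q\ge c\kappa^2/\epsilon$.
\end{theorem}

\noindent{\bf Remarks.} The proof of Theorem~\ref{thm:lower} uses accuracy at only one test point, which the learner may know in advance. It remains valid if an evaluation returns $\langle\omega,x\rangle$ and $\varphi$ themselves.

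The method of~\cite{Dai} uses $t$ features in $t$ steps. By the bound on $N$, its worst-case squared error for the hinge loss, over all dimensions, is at least $c/\sqrt{t\ln(2t)}$ for any step sizes. Its dimension-free rate $O(1/t)$ therefore cannot be extended to non-smooth losses.

\section{Computation, Memory and Statistics}

Table~\ref{tab} compares the budgets. For~\cite{Dai} we use its Theorem 4 with step size $1/(\nu t)$, which gives error $O(\kappa^2/t)$ in our units. The last row is the classical rate~\cite{NJLS} for functional stochastic gradient descent~\cite{KSW}, and it counts exact kernel values.

\begin{table}[h]
\centering
\caption{Budgets for $\epsilon$-accuracy. The smooth rows assume $\kappa\le1/\epsilon$.}\label{tab}
\smallskip
\begin{tabular}{l|l|ccc}
\hline
Method & Loss & Examples & Features & Evaluations\\\hline
Doubly SGD~\cite{Dai} & smooth & $O(\kappa^2/\epsilon)$ & $O(\kappa^2/\epsilon)$ & $O(\kappa^4/\epsilon^2)$\\
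Theorem~\ref{thm:upper} & smooth & $O(1/\epsilon)$ & $O(\kappa/\epsilon)$ & $\tilde O(\kappa^2/\epsilon)$\\
Any learner & Huber & & $\tilde\Omega(\kappa/\epsilon)$ & $\tilde\Omega(\kappa^2/\epsilon)$\\\hline
Theorem~\ref{thm:upper} & Lipschitz & $O(1/\epsilon)$ & $O(1/\epsilon^2)$ & $O(1/\epsilon^3)$\\
Any learner & hinge, absolute & & $\tilde\Omega(1/\epsilon^2)$ & $\tilde\Omega(1/\epsilon^3)$\\\hline
Exact kernel & Lipschitz & $O(1/\epsilon)$ & & $O(1/\epsilon^2)$\\\hline
\end{tabular}
\end{table}

For Algorithm 1, the number of features is also the memory and the number of evaluations per prediction. One algorithm is nearly optimal in both $Q$ and $N$, so there is no polynomial trade-off between them. Consider the matrix whose rows are its $O(1/\epsilon)$ examples and whose columns are its $O(\bk/\epsilon)$ features. The necessary number of evaluations is about a fraction $\bk\epsilon$ of this matrix. For a fixed smooth problem the fraction tends to zero, and for the hinge loss it is essentially the whole matrix.

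\section{Discussion}

The quadratic training cost of doubly stochastic gradients can be made nearly linear for smooth losses, and must become nearly cubic for non-smooth ones. Our lower bounds concern the estimation of $f_*$, which is the criterion used to compare methods in~\cite{Dai}. They do not address excess risk, or methods that read the coordinates of the inputs or choose their own frequencies. Outside the range of Theorem~\ref{thm:exact}, logarithmic gaps remain. Closing them is open, as is the corresponding question for the square loss, which is not Lipschitz.

\appendix
\begin{center}{\Large Appendix}\end{center}

We will twice use the following consequence of strong convexity. If $R,\tilde R$ are $1$-strongly convex on $\Hcal$ with minimizers $f,\tilde f$, then
\begin{equation}\label{eq:sc}
\|f-\tilde f\|_\Hcal^2\le(R-\tilde R)(\tilde f)-(R-\tilde R)(f).
\end{equation}

\section{Convergence Rate and Cost}

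\subsection{Error due to the derivative estimate}

\begin{lemma}\label{lem:slope}
Condition on the first $t-1$ steps and on $(x_t,y_t)$. Then:
\begin{enumerate}[label=(\roman*),nosep]
\item $\EE g_t=\EE\psi(Y)$ for a random variable $Y$ with mean $f_t(x_t)$ and variance at most $1/(\kappa t)$;
\item $\EE g_t^2\le4$;
\item Algorithm 2 makes at most $B(1+J^2)$ evaluations in expectation, and at most $74B$ under D.
\end{enumerate}
\end{lemma}
\begin{proof}
If $N=0$ then $f_t=0$, no evaluation is made, and the claims are immediate. Otherwise each term averaged in $Y_r$ has mean $f_t(x_t)$ and square at most $4\bar m^2/\kappa^2\le B/\kappa^2$. Hence $\Var Y_r\le2^{-r}/\kappa^2$. Since $\EE D_r=\EE\psi(Y_r)-\EE\psi(Y_{r-1})$, part (i) holds with $Y=Y_J$.

We have $|D_r|\le\kappa|Y-Y'|/2$, so $\EE D_r^2\le2^{-r}$. Under D we also have $|D_r|\le\kappa^2(Y-Y')^2/4$. The difference $Y-Y'$ is an average of $2^{r-1}B$ independent centered terms whose squares are at most $4B/\kappa^2$. Thus
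\[
\EE(Y-Y')^4\le\frac{3(4B/\kappa^2)^2}{(2^{r-1}B)^2},\qquad\text{and so}\qquad \EE D_r^2\le12\cdot4^{-r}\ \text{ under D}.
\]
For the two choices of $p_r$, the sum $\sum_{r\le J}\EE D_r^2/p_r$ is at most $\sum_{r\le J}(2^{-r}+1/J)$ and $\sum_r(2^{-r}+0.4\cdot2^{-r/2})$, respectively. Both are at most $2$. The levels are independent and $|\psi|\le1$, so $\Var g_t\le3$. Also $|\EE g_t|\le1$, which gives (ii). Finally, the expected cost is $B(1+\sum_{r\le J}2^rp_r)$, which gives (iii).
\end{proof}

\subsection{Error due to random features and random data}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Following~\cite{Dai}, we compare $f_{t+1}$ with
\[
h_{t+1}=-\frac1t\sum_{i\le t}g_i\,k(x_i,\cdot)\in\Hcal .
\]
For fixed $x$, the sequence $t(f_{t+1}-h_{t+1})(x)$ is a martingale. Its $i$th increment is $-g_i$ times the error of an $m_i$-feature estimate of $k(x_i,x)$, or zero if $g_i=0$. By A we have $\EE_\omega[\phi_\omega(x_i)^2\phi_\omega(x)^2]\le2$. So the increment has conditional variance at most $2g_i^2/m_i\le2|g_i|/\kappa$, and Lemma~\ref{lem:slope}(ii) gives
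\begin{equation}\label{eq:feat}
\EE|f_{t+1}(x)-h_{t+1}(x)|^2\le\frac4{\kappa t}.
\end{equation}

Put $S_t=t(h_{t+1}-f_*)$ and $S_0=0$. Then $S_t=S_{t-1}-G_t$, where $G_t=g_tk(x_t,\cdot)+f_*$. The optimality condition is $f_*=-\EE[l'(f_*(x),y)k(x,\cdot)]$. Hence $\|f_*\|_\Hcal\le1$ and $\EE\|G_t\|_\Hcal^2\le9$.

If $\psi$ is nondecreasing and $\kappa$-Lipschitz, and $\delta=\psi(v)-\psi(v_*)$, then for every real $v'$,
\[
\delta\,(v'-v_*)\ge\frac{\delta^2}\kappa-|\delta|\,|v'-v|\ge-\frac\kappa4(v'-v)^2 .
\]
For $t\ge2$, combine this with the optimality condition, Lemma~\ref{lem:slope}(i) and~\eqref{eq:feat}:
\begin{align*}
\EE\langle h_t-f_*,G_t\rangle_\Hcal
&=\EE\big[(\psi(Y)-\psi(f_*(x_t)))\,(h_t(x_t)-f_*(x_t))\big]\\
&\ge-\frac\kappa4\,\EE(Y-h_t(x_t))^2\ \ge\ -\frac\kappa4\Big(\frac1{\kappa t}+\frac4{\kappa(t-1)}\Big).
\end{align*}
Therefore $\EE\|S_t\|_\Hcal^2\le\EE\|S_{t-1}\|_\Hcal^2+\frac52+9$ for all $t\ge1$, and $\EE\|h_{t+1}-f_*\|_\Hcal^2\le23/(2t)$. With~\eqref{eq:feat} this gives $\EE|f_{t+1}(x)-f_*(x)|^2\le(23+8)/t$.

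Next we bound the cost. We have $(\EE m_t^2)^{1/2}\le2\kappa+1\le3\kappa$. So $\EE B\le37\kappa^2$ at every step, and $\EE N\le3\kappa T$ at the end. By Lemma~\ref{lem:slope}(iii), for $T\ge\kappa$ we get $\EE Q\le C\kappa^2T\ln^2(2T/\kappa)$, and $\EE Q\le C\kappa^2T$ under D. Taking $T=\lceil124/\epsilon\rceil$ proves the theorem when $\kappa\le2/\epsilon$.

If $\kappa>2/\epsilon$, put $\lambda=2/\epsilon$ and run the algorithm on the Moreau envelope
\[
l_\lambda(v,y)=\min_{v'}\Big\{l(v',y)+\frac\lambda2(v-v')^2\Big\},
\]
with $\lambda$ in place of $\kappa$ and the general choice of $p_r$. This loss is convex and $1$-Lipschitz, has a $\lambda$-Lipschitz derivative, and satisfies $0\le l-l_\lambda\le1/(2\lambda)$. By~\eqref{eq:sc}, its minimizer is within squared distance $\epsilon/4$ of $f_*$. The total error is at most $2(31/T+\epsilon/4)\le\epsilon$. Here $T/\lambda=O(1)$, so $\EE Q=O(\epsilon^{-3})$ and $\EE N=O(\epsilon^{-2})$.
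\end{proof}

\section{Lower Bound for the Gaussian Kernel}\label{app:lower}

Using two product priors to bound the estimation of a non-smooth functional goes back to~\cite{LNS,CL}. Priors that differ only at high frequencies are standard in deconvolution~\cite{Fan}. Hiding structure from coordinate queries by a Hadamard transform also underlies~\cite{AA}. The main work here is to make a kernel machine compute such a functional.

\subsection{Two priors}

Write $v^+=\max\{v,0\}$. Let $\varrho(v)$ be the probability density proportional to $(\sin(v/6)/v)^6$. It has a finite fourth moment. Its characteristic function $\hat\varrho$ is proportional to the density of a sum of six independent uniform variables on $[-1/6,1/6]$. So $\hat\varrho$ is nonnegative and supported in $[-1,1]$. It follows that
\[
\pi_0(v)=\varrho(v)(1+\cos2v),\qquad \pi_1(v)=\varrho(v)(1-\cos2v)
\]
are symmetric probability densities.

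Let $\mu_\iota$ be the mean of $v^+$ under $\pi_\iota$, for $\iota\in\{0,1\}$. From $|v|=\frac1\pi\int(1-\cos\xi v)\,\xi^{-2}d\xi$ we obtain
\[
\Delta:=\mu_1-\mu_0=\frac1{2\pi}\int\frac{\hat\varrho(\xi-2)+\hat\varrho(\xi+2)}{\xi^2}\,d\xi>0 .
\]
For $u\in\RR^n$ let $F(u)=\frac1n\sum_iu_i^+$. By Chebyshev's inequality we can fix a power of four $n_0$ such that
\begin{equation}\label{eq:cheb}
\Pr_{u\sim\pi_\iota^{\otimes n}}\big\{|F(u)-\mu_\iota|>\Delta/8\big\}\le0.05\qquad\text{for all } n\ge n_0,\ \iota\in\{0,1\}.
\end{equation}

\subsection{The instance for the Huber and absolute losses}

Let $n$ be a power of four with $n_0\le n\le n_0\kappa$. Let $H$ be the $n\times n$ Kronecker power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^\top-I$. Then $H$ is symmetric, $H^2=I$, $|H_{ij}|=n^{-1/2}$ and $H\mathbf 1=\mathbf 1$. For $s>0$ and $u\in\RR^n$, put $\tau=s/\sqrt n$ and $\theta=\tau Hu$. With orthonormal vectors $e_0$ and $e_i,e_i',e_i''$ $(1\le i\le n)$, define
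\begin{align*}
\text{anchor: }\ x_0&=e_0, & \text{relays: }\ x_j&=\theta_je_0+\frac1{\sqrt2}\Big(e_j+\sum_iH_{ij}e_i'\Big),\\
\text{gates: }\ z_i&=\frac{e_i'+e_i''}{\sqrt2}, & \text{probe: }\ x_\star&=\frac1{2\sqrt n}\sum_ie_i'' .
\end{align*}
Their squared norms are $\|x_0\|^2=\|z_i\|^2=1$, $\|x_j\|^2=1+\theta_j^2$ and $\|x_\star\|^2=1/4$. All inner products between distinct points vanish, except
\[
\langle x_0,x_j\rangle=\theta_j,\quad\langle x_j,x_{j'}\rangle=\theta_j\theta_{j'},\quad\langle x_j,z_i\rangle=H_{ij}/2,\quad\langle z_i,x_\star\rangle=1/\sqrt{8n}.
\]
To sample from $P_u$, draw a pair from the following list, with $1/\infty=0$. Then multiply both entries by the same uniform sign.
\[
\begin{array}{c|cccccc}
(x,y)&(x_0,3)&(x_\star,3)&(x_\star,-3)&(x_j,0)&(z_i,-1/\kappa)&(z_i,3)\\\hline
\text{probability}&1/4&1/8&1/8&1/(4n)&1/(8n)&1/(8n)
\end{array}
\]

\begin{lemma}\label{lem:probe}
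There are absolute constants $c_0,\Gamma_0>0$, and a number $\Gamma=\Gamma(n,\kappa)\ge\Gamma_0$, with the following property. If $ns^2\le c_0$, then under either prior $u\sim\pi_\iota^{\otimes n}$, with probability at least $0.95$,
\[
\|\theta\|\le Cs\le1\qquad\text{and}\qquad|f_*(x_\star)-\Gamma sF(u)|\le C\sqrt n\,s^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a quadratic program.} The odd part of the kernel is
\[
k_o(x,x')=\tfrac12\big(k(x,x')-k(-x,x')\big)=e^{-(\|x\|^2+\|x'\|^2)/2}\sinh\langle x,x'\rangle .
\]
For $w=(a,b)$ in the box $\mathcal B=[-\frac1{4n},\frac1{4n}]^n\times[0,\frac1{4n}]^n$, let
\begin{equation}\label{eq:ansatz}
f=\tfrac14k_o(x_0,\cdot)+\sum_ja_jk_o(x_j,\cdot)+\sum_ib_ik_o(z_i,\cdot).
\end{equation}
This function is odd and $|f|\le3/4$. So $l'(f(x),\pm3)=\mp1$. In the optimality condition $f=-\EE[l'(f(x),y)k(x,\cdot)]$, the probe terms cancel and the anchor contributes $\frac14k_o(x_0,\cdot)$. Hence $f=f_*$ provided that
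\[
a_j=\clip_{[-\frac1{4n},\frac1{4n}]}\Big(-\frac{\kappa f(x_j)}{4n}\Big),\qquad b_i=\clip_{[0,\frac1{4n}]}\Big(-\frac{\kappa f(z_i)}{8n}\Big).
\]
For $\kappa=\infty$, the subgradient form of these conditions says that a coefficient is at its lower endpoint where $f>0$, and at its upper endpoint where $f<0$. In both cases they are the optimality conditions of
\begin{equation}\label{eq:qp}
\min_{w\in\mathcal B}\ \tfrac12w^\top(K+\Lambda)w+q^\top w .
\end{equation}
Here $K$ is the Gram matrix of $k_o$ on the relays and gates, $q$ lists the values of $\frac14k_o(x_0,\cdot)$ there, and $\Lambda=\operatorname{diag}(\frac{4n}\kappa I,\frac{8n}\kappa I)$. From now on $w=(a,b)$ solves~\eqref{eq:qp}.

\emph{Step 2: an idealized solution.} Put $\alpha=e^{-1}\sinh1>0.43$ and $\beta=e^{-1}\sqrt n\sinh\frac1{2\sqrt n}\in[0.18,0.2]$. Let
\[
K_0=\begin{pmatrix}\alpha I&\beta H\\\beta H&\alpha I\end{pmatrix}\succeq0.23\,I,\qquad q_0=\begin{pmatrix}\theta/(4e)\\0\end{pmatrix}.
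\]
Suppose $\|\theta\|\le1$. The entries of $K-K_0$ are $O(|\theta_j\theta_{j'}|)$ between relays, $O(\theta_j^2/\sqrt n)$ between relays and gates, and zero between gates. So $\|K-K_0\|\le C\|\theta\|^2$, already in Frobenius norm. Similarly $\|q-q_0\|\le C\|\theta\|^3$.

Let $\alpha_1=\alpha+4n/\kappa$, $\alpha_2=\alpha+8n/\kappa$ and $\gamma=\beta/(4e(\alpha_1\alpha_2-\beta^2))$. Since $n/\kappa\le n_0$, these lie between positive absolute constants. Define $w^0=(a^0,b^0)$ by
\[
b^0=\gamma\tau u^+,\qquad a^0=-\frac\tau{\alpha_1}H\Big(\frac u{4e}+\beta\gamma u^+\Big).
\]
Substituting, and using $H^2=I$, gives
\[
r^0:=(K_0+\Lambda)w^0+q_0=\Big(0,\ \frac{\beta\tau}{4e\alpha_1}(u^+-u)\Big).
\]
Thus $r^0\ge0$, and $r^0$ is nonzero only on gates with $b_i^0=0$.

\emph{Step 3: stability.} Let $\bar w$ be the projection of $w^0$ onto $\mathcal B$. By the last sentence, $\langle r^0,w-\bar w\rangle\ge0$. Optimality of $w$ gives $\langle(K+\Lambda)w+q,\,w-\bar w\rangle\le0$. If $\|\theta\|$ is below a small absolute constant, then $K+\Lambda\succeq I/5$, and subtracting the two inequalities yields
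\[
\tfrac15\|w-\bar w\|\le\|(K+\Lambda)\bar w+q-r^0\|=\|(K_0+\Lambda)(\bar w-w^0)+(K-K_0)\bar w+q-q_0\| .
\]
Since $\|\bar w\|\le\|w^0\|\le C\|\theta\|$, we conclude that
\begin{equation}\label{eq:stab}
\|w-w^0\|\le C\big(\|\bar w-w^0\|+\|\theta\|^3\big).
\end{equation}

\emph{Step 4: the projection changes little.} The coordinates of $v=u/(4e)+\beta\gamma u^+$ are i.i.d.\ with bounded fourth moment. Because $H\mathbf 1=\mathbf 1$, we have $(Hv)_j=\EE v_1+\sum_iH_{ji}(v_i-\EE v_i)$, which also has bounded fourth moment. So every coordinate of $w^0$ has fourth moment at most $C\tau^4$. The projection changes only coordinates of magnitude greater than $1/(4n)$, and it moves them towards zero. Hence
\[
\EE\|\bar w-w^0\|^2\le(4n)^2\sum_{i=1}^{2n}\EE(w_i^0)^4\le Cn^3\tau^4=Cns^4 .
\]
Also $\EE\|\theta\|^2\le Cs^2$. Take $c_0$ small. By Markov's inequality and~\eqref{eq:stab}, with probability at least $0.95$ both $\|\theta\|\le Cs\le1$ and $\|w-w^0\|\le C\sqrt n\,s^2$.

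Finally, $f_*(x_\star)=\chi\sum_ib_i$, where $\chi=e^{-5/8}\sinh(1/\sqrt{8n})\asymp n^{-1/2}$. With $\Gamma=\chi\sqrt n\,\gamma$ we have $\chi\sum_ib_i^0=\Gamma sF(u)$. The two values differ by at most $\chi\sqrt n\,\|w-w^0\|$.
\end{proof}

\subsection{The instance for the hinge loss}

Keep the points above. Add $16$ points $o_1,\dots,o_{16}$ of norm $\sqrt2$ in new orthogonal directions. Put $A=e^{3/2}+e^{1/2}/4\approx4.894$, and assign these masses:
\[
\begin{array}{c|cccccc}
\text{point}&\text{each of }\pm x_j&z_i&-z_i&-x_0&o_r&x_\star\\\hline
p_+\ (\text{label }+1)&1/(4n)&1/(8n)&1/(8n)&0&A/16&53/8-A\\
p_-\ (\text{label }-1)&1/(8n)&0&1/(8n)&1/4&0&0
\end{array}
\]
The total mass is $8$. Let $P_u'$ be this measure divided by $8$. The probe has probability greater than $1/8$.

\begin{lemma}\label{lem:hinge}
Suppose $\|\theta\|\le1$. Let $g$ be the solution for $P_u$ with the absolute loss and $M=\nu=1$. The solution $f_*$ for $P_u'$ with the hinge loss and $\nu=1/8$ satisfies
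\[
|f_*(x_\star)-e^{3/8}-g(x_\star)|\le C\|\theta\|/\sqrt n .
\]
\end{lemma}
\begin{proof}
Let $R$ be $8$ times the objective. It is the hinge loss weighted by the masses in the table, plus $\frac12\|f\|_\Hcal^2$. Define
\[
h=\frac A{16}\sum_rk(o_r,\cdot)-\frac18\big(k(x_0,\cdot)+k(-x_0,\cdot)\big).
\]
For $x$ orthogonal to all $o_r$,
\[
h(x)=e^{-\|x\|^2/2}\Big(e^{1/2}-\tfrac14e^{-1/2}\big(\cosh\langle x,e_0\rangle-1\big)\Big).
\]
So $h(\pm z_i)=1$, $h(\pm x_j)=1+O(\theta_j^2)$ and $h(x_\star)=e^{3/8}$. Also $h>0$ at every point with $p_->0$, and $h(o_r)\le A(\frac1{16}+e^{-2})<1$.

Obtain $\tilde R$ from $R$ by changing the loss of the examples $(\pm x_j,+1)$ to $(h(x_j)-f(\pm x_j))^+$. Then $|R-\tilde R|\le C\|\theta\|^2/n$ everywhere. By~\eqref{eq:sc}, it suffices to show that $\tilde f=h+g$ minimizes $\tilde R$. With $g$ written as in~\eqref{eq:ansatz},
\[
\tilde f=\frac A{16}\sum_rk(o_r,\cdot)-\frac14k(-x_0,\cdot)+\sum_j\frac{a_j}2\big(k(x_j,\cdot)-k(-x_j,\cdot)\big)+\sum_i\frac{b_i}2\big(k(z_i,\cdot)-k(-z_i,\cdot)\big).
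\]
Since $|g|\le3/4$, we have $\tilde f>-1$ wherever $p_->0$. Optimality therefore holds if the coefficient of each point $x$ lies in $[-p_-,\,p_+-p_-]$, at the lower endpoint when $\tilde f(x)$ is above the kink of the loss for label $+1$, and at the upper endpoint when it is below. We check each kind of point.
\begin{itemize}[nosep]
\item At $-x_0$, the interval is $\{-1/4\}$.
\item At $o_r$ we have $g=0$, so $\tilde f<1$, and the coefficient is $p_+$.
\item At $x_\star$ we have $g=\chi\sum_i b_i\ge0$, so $\tilde f>1$, and the coefficient is $0$.
\item At $\pm x_j$, $z_i$ and $-z_i$, the intervals are $[-\frac1{8n},\frac1{8n}]$, $[0,\frac1{8n}]$ and $[-\frac1{8n},0]$. At these points $\tilde f$ minus the kink equals $g$. Since $g$ is odd, the requirements are exactly the conditions on $a_j$ and $b_i$ in Step 1 for $\kappa=\infty$.\qedhere
\end{itemize}
\end{proof}

\subsection{Information in the evaluations}

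Run any learner on $P_u$ or $P_u'$. In this subsection $\omega_j=\langle\omega,e_j\rangle$ denotes a coordinate of the frequency $\omega$. Call $(\omega,j)$, with $1\le j\le n$, a \emph{relay query} if the feature $\omega$ is evaluated at $x_j$ or $-x_j$. Let $W$ be the sum of $\omega_0^2$ over the distinct relay queries made in training.

\begin{lemma}\label{lem:wald}
For every $u$, we have $\EE W\le n\,\EE N$ and $\EE W\le(4\ln n+3)\,\EE Q$.
\end{lemma}
\begin{proof}
Order the features by their first evaluation. The event $\{N\ge i\}$ is independent of the $i$th feature. So for $\Phi\ge0$, the sum of $\Phi(\omega_0)$ over the evaluated features has mean $\EE N\cdot\EE\Phi(Z)$, with $Z$ standard normal. Each feature occurs in at most $n$ relay queries, and the first claim follows.

Queries with $\omega_0^2\le4\ln n$ contribute at most $4Q\ln n$ to $W$. The expected contribution of the others is at most
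\[
n\,\EE N\cdot\EE\big[Z^2\,\mathbf 1\{Z^2>4\ln n\}\big]\le\EE N\cdot\EE\big[Z^2e^{Z^2/4}\big]=2^{3/2}\,\EE N\le3\,\EE Q.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:info}
Let $W_0=n^2/(4s^2\ln(4n))$. For a fixed real $t_0$, let $\mathcal E$ be the event that training halts with $W\le W_0$ and that $\hat f(x_\star)>t_0$. The probabilities of $\mathcal E$ under $u\sim\pi_0^{\otimes n}$ and $u\sim\pi_1^{\otimes n}$ differ by at most $1/2$.
\end{lemma}
\begin{proof}
Reveal the learner's internal randomness and the type, index, sign and label of every example. Reveal also the phase of every feature, and all its coordinates except $\omega_1,\dots,\omega_n$. The law of this information does not depend on $u$. It determines all evaluations away from the relays, including those at $x_\star$. A relay query $(\omega,j)$ is then determined by the observation
\[
\omega_j+\sqrt2\,\theta_j\omega_0 .
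\]
Distinct relay queries have independent standard normal noises $\omega_j$.

Fix $i$ and all coordinates of $u$ except $u_i$. After subtracting a known quantity, the $r$th new observation is $O_r=\lambda_ru_i+Z_r$. Here $Z_r$ is a fresh standard normal, and $\lambda_r=\sqrt2\,\tau H_{ji}\omega_0$ is determined before the observation. Whichever relay is chosen, $\lambda_r^2=2s^2\omega_0^2/n^2$. So on $\mathcal E$,
\[
V:=\sum_r\lambda_r^2\le V_0:=\frac{2s^2W_0}{n^2}=\frac1{2\ln(4n)} .
\]
Let $U=\sum_r\lambda_rO_r$, and let $\EE_0$ denote expectation when $u_i=0$. On $\mathcal E$ there are finitely many observations. By the likelihood ratio formula, the probability of $\mathcal E$ when $u_i=\zeta$ is
\[
p(\zeta)=\EE_0\big[\mathbf 1_{\mathcal E}\,e^{\zeta U-\zeta^2V/2}\big].
\]
For complex $\zeta=v+\mathrm i\eta$, the integrand has modulus $\mathbf 1_{\mathcal E}\,e^{vU-v^2V/2}e^{\eta^2V/2}$. Its mean is at most $e^{\eta^2V_0/2}$, because $p(v)\le1$. By the theorems of Fubini and Morera, $p$ is entire, with $|p(v+\mathrm i\eta)|\le e^{\eta^2V_0/2}$.

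The density $\varrho$ is the square of an entire function whose Fourier transform is supported in $[-\frac12,\frac12]$. Plancherel's theorem gives $\int|\varrho(v+\mathrm i\eta)|\,dv\le e^\eta$ for $\eta\ge0$. Moreover $\varrho$ decays as $|v|^{-6}$ on horizontal strips. We may therefore move the line of integration to height $\eta=1/V_0$:
\[
\Big|\int p\,(\pi_0-\pi_1)\Big|\le2\Big|\int p(v)\varrho(v)e^{2\mathrm iv}\,dv\Big|\le2e^{\eta^2V_0/2+\eta-2\eta}=2e^{-1/(2V_0)}=\frac1{2n}.
\]
This holds for all values of the other coordinates. Replacing $\pi_0$ by $\pi_1$ in the $n$ coordinates, one at a time, proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $s^2=C_1\epsilon$, where $C_1=2^{18}/(\Gamma_0\Delta)^2$. Choose $c_1\le c_0$ so small that $ns^2\le c_1$ makes the error in Lemma~\ref{lem:probe} at most $\Gamma_0s\Delta/16$. Let $n$ be the largest power of four not exceeding $\min\{n_0\kappa,\,c_1/s^2\}$. For $\epsilon_0$ small we have $n\ge n_0$ and $n\asymp\bk$. The instances lie in dimension $d=3n+17$.

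In case (b), $n$ tends to infinity as $\epsilon\to0$. So for $\epsilon_0$ small, the error in Lemma~\ref{lem:hinge} is also at most $\Gamma_0s\Delta/16$ on the event of Lemma~\ref{lem:probe}. Let $f_0=0$ in case (a) and $f_0=e^{3/8}$ in case (b). By~\eqref{eq:cheb} and these two lemmas, under $u\sim\pi_\iota^{\otimes n}$, with probability at least $0.9$,
\[
\|\theta\|\le1\qquad\text{and}\qquad|f_*(x_\star)-f_0-\Gamma s\mu_\iota|\le\Gamma s\Delta/4 .
\]

If $\|\theta\|\le1$, all inputs have norm at most $\sqrt2$, so the learner is $\epsilon$-accurate. The probe has probability at least $1/8$, and $M^2/\nu^2\le64$. Thus $\EE|\hat f(x_\star)-f_*(x_\star)|^2\le512\epsilon$. By Markov's inequality and the choice of $C_1$, this error is less than $\Gamma s\Delta/4$ with probability at least $0.95$.

Suppose that $\EE W\le W_0/20$ for every $u$ with $\|\theta\|\le1$. Take $t_0=f_0+\Gamma s(\mu_0+\mu_1)/2$. Then $\mathcal E$ has probability at least $0.8$ under $\pi_1^{\otimes n}$ and at most $0.15$ under $\pi_0^{\otimes n}$. This contradicts Lemma~\ref{lem:info}. So some $u$ with $\|\theta\|\le1$ has
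\[
\EE W>\frac{n^2}{80\,C_1\,\epsilon\ln(4n)} .
\]
For this $u$, Lemma~\ref{lem:wald} gives both bounds of the theorem.\qed

\section{Lower Bound without Logarithms}

The proof reduces to estimating the composition of a mixture of biased coins, a problem studied in~\cite{LV}. We prove the case we need directly.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $l(v,y)=\rho(v-y)$, where $\rho$ is even and $\rho''(v)=\kappa(1-\kappa|v|/2)^+$. Assumptions B--D hold with $M=\nu=1$, and $\rho'(v)=\operatorname{sgn}v$ for $|v|\ge2/\kappa$.

Put $\delta=16/\kappa\le1/4$. The inputs are a point $x_0$ and the pairs $(j,\sigma)\in\mathbb N\times\{\pm1\}$. To draw a feature, draw independent uniform signs $\xi,\xi'$ and set $\phi(x_0)=\xi$. Given these, let the values $\phi(j,\sigma)$ be independent signs with means $\xi'/2+\delta\sigma\xi$. Then $k(x,x)=1$ and $k(x_0,(j,\sigma))=\delta\sigma$. Between distinct pairs the kernel equals $\frac14+\delta^2\sigma\sigma'$.

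Put $\eta=100\sqrt\epsilon\le\delta$. The distribution $P_\pm$ gives $(x_0,3)$ with probability $1/2$. Otherwise it gives $((j,\sigma),0)$, with $j$ uniform in $\{1,\dots,n\}$ and $\sigma$ an independent sign of mean $\pm\eta$. We will let $n\to\infty$. The function $f=\frac12k(x_0,\cdot)-\frac12\EE[\sigma\,k((j,\sigma),\cdot)]$ satisfies $|f|\le1$ and
\[
f(j,\sigma)=\frac{\delta-\delta^2}2\,\sigma\mp\frac\eta8+O(1/n).
\]
For large $n$ we have $\sigma f(j,\sigma)\ge\delta/8=2/\kappa$. So $l'=\sigma$ at $(j,\sigma)$ and $l'=-1$ at $x_0$, which shows that $f=f_*$.

Let $\bar Q=\sup_P\EE Q$, which we may assume is finite. Stop training after $20\bar Q$ evaluations and test at $(j,+1)$, with $j$ uniform. These test points have total probability at least $1/8$. Their target values under $P_+$ and $P_-$ differ by $25\sqrt\epsilon-O(1/n)$. By Markov's inequality, comparing the prediction with the midpoint identifies the distribution with error probability at most $8/12^2+1/20<1/8$, for large $n$.

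As $n\to\infty$, the evaluated examples and the test point have distinct indices $j$ with probability tending to one, so we may pass to that experiment. Reveal $\xi,\xi'$ for every feature. Only new evaluations at training examples $(j,\sigma)$ then depend on the hypothesis. Given the past, such an evaluation is a sign with mean
\[
\xi'/2+\delta\xi\,\EE_\pm[\sigma\mid\text{past}]\in[-\tfrac34,\tfrac34].
\]
By Bayes' rule, $\EE_\pm[\sigma\mid\text{past}]=\tanh(\ell\pm\operatorname{artanh}\eta)$. Here $\ell$ is half the log-likelihood ratio for $\sigma$ from earlier evaluations of this example, and it is the same under both hypotheses. So the two means differ by at most $3\delta\eta$. Each evaluation therefore contributes at most $(3\delta\eta)^2/(1-\frac9{16})\le21\delta^2\eta^2$ to the relative entropy.

The two transcripts are at total variation distance at least $1/2$. The chain rule and Pinsker's inequality give $420\,\bar Q\,\delta^2\eta^2\ge1/2$. Hence $\bar Q\ge c\kappa^2/\epsilon$.
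\end{proof}

\end{document}
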